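\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cX}{\mathcal X}
\newcommand{\bff}{\mathbf f}
\newcommand{\bq}{\mathbf q}
\newcommand{\bP}{\mathbf P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Id}{Id}

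\title{\bf Nonlinear Adapted Lifting and a Duality Criterion for the Controllability of Semilinear Stochastic Parabolic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider systems of stochastic heat equations with random reaction and convection terms, a drift control, and a diffusion control acting on the whole domain. All components have the same diffusivity. The nonlinearities are locally Lipschitz, of arbitrary growth, and H\"older continuous in space and, in conditional mean, in time. We prove that a bounded random target can be approached by uniformly bounded controlled trajectories if and only if a Hamiltonian inequality holds for all adapted test functions without martingale part. Thus the duality between controllability and observability persists for these nonlinear systems. Compact nonconvex state constraints are allowed and are met in the $L^1$ limit. Under a local condition, which is automatic if the drift control acts on every component in an open set, the inequality determines the minimal time of exact null controllability. It follows that samplewise deterministic controllability, with uniform bounds, lifts to the nonlinear stochastic system. This lifting can fail for unequal diffusivities.

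For bounded data we deduce local null controllability for all such nonlinearities and global null controllability for slightly superlinear ones, and we determine which viscous scalar conservation laws are globally null controllable by the diffusion control alone. A variant of the construction shows that a distributed diffusion control alone brings the three-dimensional no-slip Navier--Stokes equations from any solenoidal $L^6$ state to rest in any time.
\end{abstract}

\section{Introduction}

Fix $T>0$ and a filtered probability space $(\Omega,\cF,\mathbb F,\PP)$ under the usual conditions, carrying a one-dimensional Brownian motion $W$. We suppose that every square-integrable martingale is the sum of its initial value and a stochastic integral against $W$, as for the augmented Brownian filtration. We write $\E_t=\E[\,\cdot\mid\cF_t]$, and a subscript $\mathbb F$ indicates a space of predictable processes.

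Let $G\subset\R^n$ be a bounded connected open set with smooth boundary, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(G;\R^d)$. Denote by $\cX_t$ the space of $\cF_t$-measurable random variables in $L^2(G;\R^d)$ that are essentially bounded on $\Omega\times G$. The symbol $\|\cdot\|_\infty$ denotes the essential supremum over all variables.

Our control system is
\begin{equation}\label{eq:sys}
\begin{cases}
dy=\bigl(\Delta y+\dv J(t,x,y)+F(t,x,y)+Bu\bigr)dt+\bigl(g(t,x,y)+v\bigr)dW&\text{in }(0,T)\times G,\\
y=0&\text{on }(0,T)\times\partial G,\\
y(0)=y_0\in\cX_0 .
\end{cases}
\end{equation}
The state takes values in $\R^d$, and $F,J,g,B$ are random. The matrix field $B$ may be localized, may have low rank, or may vanish. As in \cite{TZ}, the diffusion control $v$ acts on all of $G$. We ask which terminal states can be reached, and whether this can be decided by deterministic arguments.

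For linear equations, L\"u and Wang \cite{LW} gave a general sufficient condition. If each sample point admits a deterministic controlled trajectory $\widetilde y$, suitably measurable and regular, then $\E_t\widetilde y(t)$ is a stochastic trajectory with the same endpoints. This adapted lifting needs linearity, because $\E_tF(\widetilde y)\ne F(\E_t\widetilde y)$, and it preserves only convex constraints. The usual deterministic approach to nonlinear problems, linearization and Schauder's theorem, is not available either, since there is no compactness in $\omega$.

We work with probability measures on the values of the state, in which the equation is linear. The diffusion control can reproduce such measures as spatial oscillations. Indeed, for a smooth periodic function $\phi$ and any frequency $k$, It\^o's formula gives
\begin{equation}\label{eq:wave}
d\Phi=\Delta\Phi\,dt+\sqrt2\,\partial_{x_1}\Phi\,dW,\qquad \Phi(t,x)=\phi\bigl(k(x_1+\sqrt2\,W(t))\bigr).
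\end{equation}
A wave of any profile can therefore be maintained against dissipation. For large $k$, the nonlinearity sees only the distribution of its values.

The main result is Theorem \ref{thm:dual}. For compact sets $Z$ of states and $U$ of controls, with $0\in Z$ and $U$ convex, define
\begin{equation}\label{eq:H}
\cH_{Z,U}[p]=\max_{z\in Z}\bigl\{(\partial_tp+\Delta p)\cdot z-\nabla p:J(t,x,z)+p\cdot F(t,x,z)\bigr\}+\max_{w\in U}p\cdot Bw .
\end{equation}
Under Assumption \ref{ass}, which imposes H\"older regularity in $(t,x)$ but no growth condition, a target $\xi\in\cX_T$ can be approached subject to these constraints if and only if
\[
\E\langle\xi,p(T)\rangle-\E\langle y_0,p(0)\rangle\le\E\int_0^T\!\!\int_G\cH_{Z,U}[p]\,dx\,dt
\]
for all adapted test functions $p$. The state constraint is met in the $L^1$ limit. In particular, the set of such targets is convex although the system is nonlinear. Under an additional local condition, Theorem \ref{thm:exact} turns the criterion into one for exact null controllability.

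The test functions have no martingale part, so it is enough to verify the inequality for each sample point. This gives the nonlinear lifting principle of Corollary \ref{cor:lift}, for which the samplewise controls need not even be measurable in $\omega$. Example \ref{ex} shows that the principle can fail when the components have different diffusivities.

There are three applications.
\begin{enumerate}[label=(\roman*)]
\item Let the drift control act on every component in an open set. Under Assumption \ref{ass}, small bounded data are null controllable. All bounded data are null controllable if $F=o(|z|\log^{3/2}|z|)$ and $J=o(|z|\log^{1/2}|z|)$; see Theorem \ref{thm:loc}.
\item A viscous scalar conservation law with flux $J(y)$ is null controllable from all bounded data by the diffusion control alone if and only if $J$ is not a bounded perturbation of a linear map; see Theorem \ref{thm:cl}. This includes the Burgers equation, whose deterministic version is not globally null controllable in small time even from both endpoints \cite{GI}.
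\item The three-dimensional Navier--Stokes equations with no-slip walls are null controllable from all solenoidal $L^6$ data, in any time, by a distributed diffusion control alone; see Theorem \ref{thm:ns}.
\end{enumerate}
For the linear heat and Stokes equations, the diffusion control has no influence on the mean of the state. The last two results are thus due entirely to the nonlinearity.

\medskip
Null controllability of linear stochastic parabolic equations with two controls goes back to Tang and Zhang \cite{TZ}. Huang and Liu \cite{HL} recently showed that the diffusion control cannot in general be omitted. Hern\'andez-Santamar\'ia, Le Balc'h and Peralta \cite{HLP1} treated globally Lipschitz nonlinearities by a Carleman estimate and a contraction argument, and the global Lipschitz condition is still imposed in recent work such as \cite{YZ}. For locally Lipschitz nonlinearities, \cite{HLP2} gives a local result that holds with high probability. The deterministic theory is much further advanced: see \cite{FZ,DFGZ,LB,CEM} for superlinear heat equations and \cite{LLWZ} for global controllability of no-slip flows by a localized force. Theorem \ref{thm:ns} uses no force, but its diffusion control is not localized, so it neither implies nor follows from the latter result.

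Several classical ideas enter the proofs. Relaxation by measures and the associated duality come from optimal control \cite{Wa,Vi}. Fast loops with prescribed averages and the cancellation of a stress by plane waves come from convex integration \cite{Gr,DS}, and the production of new forces through a nonlinearity is central in \cite{AS}. Lemma \ref{lem:bet} is a form of the gambler's doubling strategy. What we add is the realization of arbitrary adapted relaxed trajectories through \eqref{eq:wave}, with an error that is uniform in $\omega$ and an expected cost that is polynomial in the inverse error.

Section \ref{sec:frame} proves the duality and lifting theorems. Sections \ref{sec:loc}, \ref{sec:cl} and \ref{sec:ns} contain the three applications.

\section{Framework: Duality and Nonlinear Lifting}\label{sec:frame}

The argument has three parts. A separation argument turns the Hamiltonian inequality into a measure-valued trajectory. Oscillations turn this into a true trajectory with a small terminal error. For the zero target, a sequence of martingale steps removes the error.

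\subsection{Formulation of the problem and the main results}

The coefficients $F,g$ take values in $\R^d$, $J$ in $\R^{d\times n}$, and $B$ in $\R^{d\times l}$. Put $\bff=(F,J)$. For a pair $\mathbf h=(h_0,h_1)$, put $\cD\mathbf h=h_0+\dv h_1$. A function of $(\omega,t)$ and further variables is called predictable if it is measurable for the product of the predictable and Borel $\sigma$-fields. Let $\|\cdot\|_R$ be the supremum over $x\in G$ and $|z|\le R$.

\begin{assumption}\label{ass}
The coefficients are predictable, $B$ and $g(\cdot,0)$ are bounded, and $\bff(\cdot,0)=0$. There is $\alpha\in(0,1/2]$ such that, for every $R$ and some constant $L_R$:
\begin{enumerate}[label=(\roman*)]
\item For $|z|,|z'|\le R$, the function $g$ is $L_R$-Lipschitz in $z$ and
\[
|\bff(t,x,z)-\bff(t,x',z')|\le L_R\bigl(|x-x'|^\alpha+|z-z'|\bigr).
\]
\item For $0\le s<s+\kappa\le T$,
\[
\E_s\int_s^{T-\kappa}\|\bff(t+\kappa)-\bff(t)\|_R\,dt\le L_R\kappa^\alpha .
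\]
\end{enumerate}
\end{assumption}
Condition (ii) allows, for example, H\"older dependence on $(t,W(t))$ and finitely many deterministic jump times.

A \emph{trajectory} on $[s,r]\subset[0,T]$ is a triple $(y,u,v)$ in which $u$ is bounded and predictable, $v\in L^2_{\mathbb F}(s,r;L^2(G;\R^d))$, and $y$ is a bounded adapted mild solution of the equation in \eqref{eq:sys} with continuous paths in $L^2$. Truncation of the nonlinearities shows that $y$ is determined by $y(s)$, $u$ and $v$. Since $g(y)$ is bounded, it can be absorbed into $v$. \emph{We therefore take $g=0$ in all proofs.}

Throughout, $Z\subset\R^d$ is compact and contains $0$, and $U\subset\R^l$ is nonempty, compact and convex. We call $\xi\in\cX_r$ \emph{$(Z,U)$-reachable} from $y_s\in\cX_s$ if there are trajectories $(y_j,u_j,v_j)$ on $[s,r]$ with $y_j(s)=y_s$, $u_j\in U$ and $\sup_j\|y_j\|_\infty<\infty$, such that
\[
y_j(r)\to\xi\ \text{ in }L^2(\Omega\times G),\qquad \dist(y_j,Z)\to0\ \text{ in }L^1(\Omega\times(s,r)\times G).
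\]

Let $\{e_i\}$ be an orthonormal basis of $L^2(G;\R^d)$ consisting of Dirichlet eigenfunctions. A \emph{test function} on $[s,r]$ is a finite sum $p=\sum_ip_i(t)e_i$ with Lipschitz coefficients. A \emph{test process} is such a sum in which $p_i(s)$ is bounded and $\cF_s$-measurable and $\dot p_i$ is bounded and predictable.

\begin{theorem}\label{thm:dual}
Let Assumption \ref{ass} hold and $0\le s<r\le T$. Then $\xi\in\cX_r$ is $(Z,U)$-reachable from $y_s\in\cX_s$ if and only if every test process satisfies
\begin{equation}\label{eq:O}
\E\langle\xi,p(r)\rangle-\E\langle y_s,p(s)\rangle\le\E\int_s^r\!\!\int_G\cH_{Z,U}[p]\,dx\,dt .
\end{equation}
\end{theorem}

Exact null controllability requires a local condition.
\begin{itemize}
\item[(L)] There are $Z_0$, $U_0$, $\gamma\ge1$ and $\tau_0>0$ such that, whenever $0<\tau\le\tau_0$ and $0\le s\le T-\tau$, almost surely every test function satisfies
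\[
\exp(-\tau^{-\gamma})\,\|p(s)\|_{L^1}\le\int_s^{s+\tau}\!\!\int_G\cH_{Z_0,U_0}[p]\,dx\,dt .
\]
\end{itemize}
We show in Section \ref{sec:loc} that (L) always holds for $B=\mathbf 1_{G_0}\Id$ with $G_0$ open and nonempty.

\begin{theorem}\label{thm:exact}
Let Assumption \ref{ass} and {\rm(L)} hold, let $y_0\in\cX_0$, and let $0<T_1<T$.
\begin{enumerate}[label=(\roman*),font=\upshape]
\item If a trajectory from $y_0$ has $y(T_1)=0$, then \eqref{eq:O} holds on $[0,T_1]$ with $\xi=0$ for some $Z,U$.
\item If \eqref{eq:O} holds on $[0,T_1]$ with $\xi=0$ for some $Z,U$, then for every $T_2\in(T_1,T]$ there is a trajectory from $y_0$ with $y(T_2)=0$ almost surely.
\end{enumerate}
\end{theorem}

Thus the minimal null control time of $y_0$ is the infimum of the times for which the inequality holds. Now freeze $\omega$ and consider
\begin{equation}\label{eq:det}
\partial_t\widetilde y=\Delta\widetilde y+\cD\bff(\omega,t,x,\widetilde y)+B(\omega)\widetilde u,\qquad\widetilde y|_{\partial G}=0,\qquad\widetilde y(0)=y_0(\omega).
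\end{equation}

\begin{corollary}[Nonlinear lifting]\label{cor:lift}
Let Assumption \ref{ass} hold, $0<T_1\le T$, $y_0\in\cX_0$ and $\xi\in\cX_{T_1}$. Suppose that, for almost every $\omega$, \eqref{eq:det} has a solution with $\widetilde y\in Z$, $\widetilde u\in U$ and $\widetilde y(T_1)=\xi(\omega)$. Then $\xi$ is $(Z,U)$-reachable from $y_0$. If moreover $\xi=0$ and {\rm(L)} holds, then $y_0$ can be steered exactly to zero at every time in $(T_1,T]$.
\end{corollary}

\subsection{Relaxed trajectories}

\begin{lemma}\label{lem:relax}
Assume \eqref{eq:O}. There are a predictable family $\nu_{t,x}$ of probability measures on $Z$ and a predictable $U$-valued control $u$ with the following property. Put
\[
m(t,x)=\int z\,d\nu_{t,x}(z),\qquad\bq(t,x)=\int\bff(t,x,z)\,d\nu_{t,x}(z).
\]
Then $m$ has an adapted version that is weakly continuous in $L^2$ and satisfies $m(s)=y_s$ and $m(r)=\xi$, and for every $i$ the process
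\begin{equation}\label{eq:mart}
\langle m(t),e_i\rangle-\int_s^t\langle\Delta m+\cD\bq+Bu,e_i\rangle\,dt'
\end{equation}
is a martingale. Derivatives in this formula are moved onto $e_i$.
\end{lemma}

\begin{proof}
\textbf{Step 1. Separate.}
The set $\mathcal Y$ of all predictable pairs $(\nu,u)$ is convex. It is weak-$*$ compact in $L^1(C(Z))^*\times L^\infty$, where both spaces are formed over the predictable $\sigma$-field of $\Omega\times(s,r)\times G$. For a test process $p$, set
\[
\ell_p(\nu,u)=\E\int_s^r\bigl(\langle m,\partial_tp\rangle+\langle\Delta m+\cD\bq+Bu,p\rangle\bigr)dt-\E\langle\xi,p(r)\rangle+\E\langle y_s,p(s)\rangle .
\]
This is continuous and affine on $\mathcal Y$, and linear in $p$. Near-maximizers in \eqref{eq:H} can be chosen predictably from countable dense subsets of $Z$ and $U$. Hence \eqref{eq:O} gives $\max_{\mathcal Y}\ell_p\ge0$.

For test processes $p^1,\dots,p^j$, the image of $\mathcal Y$ under $(\ell_{p^1},\dots,\ell_{p^j})$ is compact and convex. If it missed the origin, some linear combination $p$ would have $\max_{\mathcal Y}\ell_p<0$. The closed sets $\{\ell_p=0\}$ therefore have the finite intersection property, and they have a common point $(\nu,u)$.

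\textbf{Step 2. Identify the equation.}
Let $b_i$ be the integrand in \eqref{eq:mart}, and let $X_i(t)$ be the continuous version of $\E_t[\langle\xi,e_i\rangle-\int_t^rb_i\,dt']$. Then $X_i-\int_s^\cdot b_i\,dt'$ is a bounded martingale. Applying the product rule to $p_iX_i$ and using $\ell_{p_ie_i}=0$, we find
\[
\E\bigl[p_i(s)\bigl(X_i(s)-\langle y_s,e_i\rangle\bigr)\bigr]+\E\int_s^r\dot p_i\bigl(X_i-\langle m,e_i\rangle\bigr)dt=0 .
\]
Since $p_i(s)$ and $\dot p_i$ are arbitrary, $X_i(s)=\langle y_s,e_i\rangle$ and $X_i=\langle m,e_i\rangle$ almost everywhere. As $m$ is bounded, $\sum_iX_ie_i$ is the required version.
\end{proof}

\subsection{Realization by oscillating diffusion controls}

Let $S(t)$ be the Dirichlet heat semigroup, acting componentwise, and let $K_t$ be its kernel. Below, $\cC$, $c$ and $N$ are positive constants that may change between occurrences. The kernel is nonnegative and dominated by the Gaussian kernel. For $0<t\le T+1$, each of its derivatives is bounded by $\cC t^{-N}$, and
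\begin{equation}\label{eq:K}
\sup_x\int_G|\partial_{x'}^\beta K_t(x,x')|\,dx'\le\cC t^{-|\beta|/2},\qquad|\beta|\le2;
\end{equation}
see \cite[Chapter IV]{LSU}. Consequently,
\begin{equation}\label{eq:S}
\|S(t)\cD\mathbf h\|_{L^\infty}\le\cC t^{-1/2}\|\mathbf h\|_{L^\infty},\qquad
\|(\Id-S(\eta))S(t)\|_{\mathcal L(L^\infty)}\le\cC\min\{1,\eta/t\}.
\end{equation}
For each sample point we measure errors by
\[
\|h\|_*=\sup_{s\le t\le r}\Bigl\|\int_s^tS(t-t')h(t')\,dt'\Bigr\|_{L^\infty},\qquad
[\mathbf h]=\sup_\varphi\Bigl|\int_s^r\!\!\int_G\mathbf h\cdot\varphi\,dx\,dt\Bigr|,
\]
where $\varphi$ ranges over the unit ball of $W^{1,\infty}((s,r)\times G)$.

\begin{lemma}\label{lem:osc}
Let $\psi(x,\vartheta)$ be continuous and $1$-periodic in $\vartheta$, with mean $\overline\psi(x)$. Let $\vartheta_0\in\R$ and $k\ge1$.
\begin{enumerate}[label=(\roman*),font=\upshape]
\item If $|\mathbf h|\le M$ and $[\mathbf h]\le\eps\le1$, then $\|\cD\mathbf h\|_*\le\cC(M+1)\eps^c$.
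\item We have $\bigl|\int_G(\psi(x,kx_1+\vartheta_0)-\overline\psi(x))\,dx\bigr|\le\cC k^{-\alpha}\sup_\vartheta\|\psi(\cdot,\vartheta)\|_{C^\alpha}$.
\item If $\overline\psi=0$, $\psi$ is smooth with compact support in $x$, and $0\ne\mathsf k\in\R^n$, then
\[
\Bigl|\int_G\psi(x,\mathsf k\cdot x+\vartheta_0)\varphi(x)\,dx\Bigr|\le\cC|\mathsf k|^{-2}\sup_\vartheta\|\psi(\cdot,\vartheta)\|_{C^2}\,\|\varphi\|_{W^{2,1}(G)} .
\]
In particular, $\|S(t)\psi(\cdot,kx_1+\vartheta_0)\|_{L^\infty}\le\cC k^{-3/2}t^{-3/4}\sup_\vartheta\|\psi(\cdot,\vartheta)\|_{C^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In the Duhamel integral, multiply the kernel by a Lipschitz cutoff that vanishes for $t-t'\le\kappa$ and equals one for $t-t'\ge2\kappa$. The resulting kernel has $W^{1,\infty}$ norm at most $\cC\kappa^{-N}$. By \eqref{eq:K}, $\|\cD\mathbf h\|_*\le\cC M\kappa^{1/2}+\cC\kappa^{-N}\eps$. Take $\kappa=\eps^{1/(2N)}$.

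(ii) Tile $\R^n$ by cubes of side $1/k$, and freeze the first argument of $\psi$ on each cube contained in $G$. The cubes meeting $\partial G$ have total volume at most $\cC/k$.

(iii) Take a periodic second primitive of $\psi$ in $\vartheta$ and integrate by parts twice in the direction $\mathsf k$. For the last assertion use $\varphi=K_t(x,\cdot)$, \eqref{eq:K}, and $\min\{1,k^{-2}t^{-1}\}\le k^{-3/2}t^{-3/4}$.
\end{proof}

The next proposition is the core of the paper. The barycenter $m$ has a martingale part, which may move arbitrarily fast on events of small probability, and a wave of fixed frequency cannot follow it. We therefore monitor the tracking error and pass to a faster wave whenever it becomes too large.

\begin{proposition}\label{prop:real}
Let Assumption \ref{ass} and \eqref{eq:O} hold, with $Z$, $U$, $y_s$ and $\xi$ bounded by $R$. For every $\eta\in(0,\eta_0]$ there is a trajectory from $y_s$ with $u\in U$ and $\|y\|_\infty\le5R+1$ such that, almost surely,
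\begin{gather*}
\|y(r)-S(\eta)\xi\|_{L^\infty}\le\cC\Bigl(\eta^c+\frac\eta{r-s}\Bigr),\qquad
\int_s^r\!\!\int_G\dist(y,Z)\,dx\,dt\le\cC\eta^c,\\
\E_s\int_s^r\|v\|_{L^2}^2\,dt\le\cC\eta^{-N}.
\end{gather*}
The positive constants $\eta_0,\cC,c,N$ depend only on $R,T,G,d$ and the bounds in Assumption \ref{ass}.
\end{proposition}

\begin{proof}
Take $\nu,u,m,\bq$ from Lemma \ref{lem:relax}.

\textbf{Step 1. Smooth the relaxed trajectory in space.}
The process $\mu=S(\eta)m$ is continuous in $L^2$ and bounded by $R$. Its drift $\Delta\mu+S(\eta)(\cD\bq+Bu)$ is bounded in $L^2$ by $\cC/\eta$, and hence so is its martingale part. By martingale representation, this part has an integrand $\Sigma$ with
\begin{equation}\label{eq:Sigma}
\E_t\int_t^r\|\Sigma\|_{L^2}^2\,dt'\le\cC\eta^{-2},\qquad s\le t\le r .
\end{equation}
To restore the initial value, put $\overline m(t)=\mu(t)+S(t-s)(\Id-S(\eta))y_s$. Then $|\overline m|\le3R$, $\overline m(s)=y_s$, and
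\[
d\overline m=\bigl(\Delta\overline m+S(\eta)(\cD\bq+Bu)\bigr)dt+\Sigma\,dW .
\]
Set $\mathfrak a(t)=\eta+\|\overline m(t)-\mu(t)\|_{L^\infty}$. By \eqref{eq:S}, $\int_s^r\mathfrak a\,dt\le\cC\eta^{1/2}$.

Partition $Z$ into Borel sets $A_1,\dots,A_I$ of diameter at most $\eta$, with $I\le\cC\eta^{-d}$. Choose $z_i\in A_i$ and put $z_0=0$. Define
\[
\lambda_i(t,x)=\int_GK_\eta(x,x')\,\nu_{t,x'}(A_i)\,dx'\quad(1\le i\le I),\qquad\lambda_0=1-\sum_{i\ge1}\lambda_i\ge0,
\]
and $\overline\bq=\sum_i\lambda_i\bff(t,x,z_i)$. Assumption \ref{ass}(i) and the Gaussian bound give $|\overline\bq-S(\eta)\bq|\le\cC\eta^{\alpha/2}$. Also $\|S(\eta)\varphi-\varphi\|_{L^1}\le\cC\eta^{1/2}\|\varphi\|_{W^{1,\infty}(G)}$. Therefore
\begin{equation}\label{eq:weights}
\Bigl|\sum_i\lambda_iz_i-\mu\Bigr|\le\eta\quad\text{a.e.},\qquad[\overline\bq-\bq]\le\cC\eta^{\alpha/2}.
\end{equation}

\textbf{Step 2. Define the length of one stage.}
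Let $0<\eps\le\eta$, and let $\sigma$ be a stopping time with finitely many values in $[s,r]$. Put $\delta=\eps^A$ with $A=\max\{d+2,4/\alpha\}$. For $t\ge s+\delta$, write $X^\delta(t)=\delta^{-1}\int_{t-\delta}^tX\,dt'$ and define the bounded adapted process
\[
\mathfrak b(t)=\frac1\delta\int_0^\delta\bigl(\|\mu(t)-\mu(t-\kappa)\|_{L^2}+\|\bff(t)-\bff(t-\kappa)\|_R\bigr)d\kappa .
\]
Integrals over empty intervals are zero. For $\kappa\le\delta$, the drift bound, It\^o's isometry and \eqref{eq:Sigma} give
\[
\E_\sigma\int_{\sigma+\delta}^r\|\mu(t)-\mu(t-\kappa)\|_{L^2}^2\,dt\le\cC\eta^{-2}\kappa .
\]
Together with Assumption \ref{ass}(ii), this yields, for $\eta_0$ small,
\[
\E_\sigma\int_{\sigma+\delta}^r\mathfrak b\,dt\le\cC(\eta^{-1}\delta^{1/2}+\delta^\alpha)\le\eps^2 .
\]
Let $\sigma'$ be the first $t<r$ in $\{\sigma+2\delta,\sigma+3\delta,\dots\}$ with $\int_{\sigma+\delta}^t\mathfrak b\,dt'>\eps$, and let $\sigma'=r$ if there is none. Put
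\[
\sigma^+=(\sigma'+\delta)\wedge r,\qquad\cI=[\sigma,\sigma^+],\qquad\cI'=[\sigma+\delta,\sigma^+].
\]
Then $\sigma^+$ is a stopping time with finitely many values. Markov's inequality and the boundedness of $\mathfrak b$ give
\begin{equation}\label{eq:stage}
\PP(\sigma^+<r\mid\cF_\sigma)\le\eps,\qquad\int_{\cI'}\mathfrak b\,dt\le\cC\eps .
\end{equation}
The Lipschitz cutoff
\[
\zeta_1(t)=\Bigl(\min\Bigl\{1,\frac{t-\sigma-\delta}\delta,\frac{\sigma^+-t}\delta\Bigr\}\Bigr)_+
\]
is adapted, because on $\{\sigma'\ge t\}$ one may replace $\sigma^+$ by $r$ in this formula. Choose $\zeta_2\in C_c^\infty(G;[0,1])$ equal to one where $\dist(x,\partial G)\ge\delta$, with derivatives of order $j$ bounded by $\cC_j\delta^{-j}$.

\textbf{Step 3. Construct the wave on this stage.}
Let $Y(t,x,\cdot)$ be the $1$-periodic step function taking the values $z_0,\dots,z_I$ on consecutive subintervals of $[0,1)$ of lengths $\lambda_0^\delta(t,x),\dots,\lambda_I^\delta(t,x)$. Its mean is $\overline Y=\sum_i\lambda_i^\delta z_i$. With a periodic mollifier $\chi_\delta$ of width $\delta$, and $\Lambda_i=\sum_{j\le i}\lambda_j^\delta$, $\Lambda_{-1}=0$, put
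\[
\widehat Y(t,x,\vartheta)=\sum_iz_i\int_{\Lambda_{i-1}(t,x)}^{\Lambda_i(t,x)}\chi_\delta(\vartheta-\vartheta')\,d\vartheta' .
\]
Then $|\widehat Y|\le R$, the mean of $\widehat Y$ is $\overline Y$, and $\int_0^1|\widehat Y-Y|\,d\vartheta\le\cC I\delta\le\cC\eps$. The field $\widehat Y$ is adapted, Lipschitz in $t$ and smooth in $(x,\vartheta)$. Each of the finitely many derivatives used below is bounded by $\cC\delta^{-N}$. Define
\[
\phi=\zeta_1\zeta_2(\widehat Y-\overline Y),\qquad\theta=k(x_1+\sqrt2\,W(t)),\qquad\Phi(t,x)=\phi(t,x,\theta).
\]
As in \eqref{eq:wave}, the terms of order $k^2$ cancel, and
\[
d\Phi=(\Delta\Phi+E)\,dt+V\,dW,\qquad E=\partial_t\phi-\Delta_x\phi-2k\,\partial_{x_1}\partial_\vartheta\phi,\qquad V=\sqrt2\,k\,\partial_\vartheta\phi,
\]
with the derivatives evaluated at $(t,x,\theta)$. Each term of $E$ has mean zero in $\vartheta$. Lemma \ref{lem:osc}(iii) gives $\|E\|_*\le\cC\delta^{-N}k^{-1/2}$. We take for $k$ a fixed negative power of $\delta$, so large that $\delta^{-N}k^{-\alpha}\le\eps$. Then $\|E\|_*\le\cC\eps$ and, with a new $N$, $|V|\le\cC\eps^{-N}$.

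Put $\Psi(t,x)=\widehat Y(t,x,\theta)$. Where $\zeta_1\zeta_2=1$ we have
\[
|\overline m+\Phi-\Psi|=|\overline m-\overline Y|\le\mathfrak a+|\mu-\mu^\delta|
\]
by \eqref{eq:weights}. The rest of $\cI\times G$ has measure at most $\cC\delta$. Thus \eqref{eq:stage} gives
\[
\int_{\cI'}\|\overline m+\Phi-\Psi\|_{L^1}\,dt\le\cC\eps+\cC\int_\cI\mathfrak a\,dt .
\]
Apply Lemma \ref{lem:osc}(ii), for each $t$, to $\bff(t,x,\widehat Y)\cdot\varphi$ and to $\dist(\widehat Y,Z)$, and then replace $\widehat Y$ by $Y$ in the means. This yields
\[
\Bigl[\mathbf 1_{\cI'}\Bigl(\bff(\Psi)-\sum_i\lambda_i^\delta\bff(z_i)\Bigr)\Bigr]+\int_{\cI'}\!\int_G\dist(\Psi,Z)\,dx\,dt\le\cC\eps .
\]
Moreover, $|\sum_i\lambda_i^\delta\bff(z_i)-\overline\bq^\delta|\le\mathfrak b$. Moving the time average onto $\varphi$ shows that $[\mathbf 1_{\cI'}(\overline\bq^\delta-\overline\bq)]\le\cC\delta$. Altogether, almost surely,
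\begin{equation}\label{eq:onestage}
\bigl[\mathbf 1_\cI\bigl(\bff(\overline m+\Phi)-\overline\bq\bigr)\bigr]+\int_\cI\!\int_G\dist(\overline m+\Phi,Z)\,dx\,dt+\|E\|_*\le\cC\eps+\cC\int_\cI\mathfrak a\,dt .
\end{equation}

\textbf{Step 4. Concatenate the stages.}
Put $\sigma_0=s$. Apply Steps 2 and 3 with $\sigma=\sigma_j$ and $\eps=\eps_j=2^{-j}\eta$ to obtain $\Phi_j,E_j,V_j$ and $\sigma_{j+1}=\sigma_j^+$. By \eqref{eq:stage},
\[
\PP(\sigma_j<r\mid\cF_s)\le\prod_{i<j}\eps_i\le2^{-j(j-1)/2}.
\]
Almost surely, finitely many stages therefore cover $[s,r]$. From now on $\Phi,E,V$ denote the sums over $j$. The summands live on nonoverlapping intervals, and $\Phi_j$ vanishes at the ends of its interval. Hence $|\Phi|\le2R$, $\Phi(s)=\Phi(r)=0$, and
\begin{equation}\label{eq:V}
\E_s\int_s^r\|V\|_{L^2}^2\,dt\le\cC\sum_j2^{-j(j-1)/2}\eps_j^{-2N}\le\cC\eta^{-2N}.
\end{equation}
Summing \eqref{eq:onestage} and using \eqref{eq:weights}, we obtain, almost surely,
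\begin{equation}\label{eq:all}
[\bff(\overline m+\Phi)-\bq]+\int_s^r\!\!\int_G\dist(\overline m+\Phi,Z)\,dx\,dt+\|E\|_*\le\cC\eta^{\alpha/2}.
\end{equation}

\textbf{Step 5. Solve for the remainder.}
Take $v=\Sigma+V$. Then $y=\overline m+\Phi+\varrho$ solves the control system if $\varrho(s)=0$ and
\[
\partial_t\varrho=\Delta\varrho+\cD\bigl(\bff(\overline m+\Phi+\varrho)-\bff(\overline m+\Phi)\bigr)+\mathfrak d,
\]
where
\[
\mathfrak d=\cD\bigl(\bff(\overline m+\Phi)-\bq\bigr)+(\Id-S(\eta))(\cD\bq+Bu)-E .
\]
By \eqref{eq:all}, Lemma \ref{lem:osc}(i) and \eqref{eq:S}, $\|\mathfrak d\|_*\le\cC\eta^c$. Compose $\bff$ with the retraction onto the ball of radius $5R+1$. Picard iteration in $C([s,r]\times\overline G)$, carried out for each sample point, gives an adapted mild solution $\varrho$. By \eqref{eq:S} and the singular Gronwall inequality \cite[Lemma 7.1.1]{He}, $\|\varrho\|_\infty\le\cC\eta^c$. For $\eta_0$ small this is at most one, so the retraction is inactive.

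Finally,
\[
y(r)-S(\eta)\xi=S(r-s)(\Id-S(\eta))y_s+\varrho(r).
\]
The three estimates now follow from \eqref{eq:S}, \eqref{eq:all}, \eqref{eq:Sigma} and \eqref{eq:V}.
\end{proof}

\subsection{From small states to zero}

A martingale can send a very small state exactly to zero with high probability, at the price of enlarging it on the complementary event. We alternate this operation with approximate control.

\begin{lemma}\label{lem:bet}
Suppose that there are $\gamma\ge1$, $N$ and $\tau_0>0$ with the following property. If $\tau\le\tau_0$, $s\le T-\tau$ and $0<\eps\le\exp(-\tau^{-\gamma})$, then every $y_s\in\cX_s$ of norm at most $\exp(-\tau^{-\gamma})$ can be steered, in a deterministic time at most $\tau$, to a state of norm at most $\eps$, with
\[
\|y\|_\infty+\|u\|_\infty\le N,\qquad\E_s\int\|v\|_{L^2}^2\,dt\le N\eps^{-N}.
\]
Then for every $\tau_1>0$ there is $\rho>0$ such that, for $s\le T-\tau_1$, every $y_s\in\cX_s$ of norm at most $\rho$ can be steered exactly to zero at time $s+\tau_1$.
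\end{lemma}

\begin{proof}
\textbf{Step 1. One martingale step.}
Let $y_t\in\cX_t$ have norm at most $\eps$, and let $\pi\in(0,1)$. Choose $c_0$ so that $\Omega'=\{W(t+\tau)-W(t)>c_0\}$ has probability $\pi$, and write
\[
M(t')=\pi^{-1}\PP(\Omega'\mid\cF_{t'})=1+\int_t^{t'}\beta\,dW .
\]
Then $0<M<1/\pi$ on $[t,t+\tau)$ and $\E_t\int_t^{t+\tau}\beta^2\,dt'\le1/\pi$. Solve pathwise
\[
\partial_{t'}w=\Delta w+M^{-1}\cD\bff(Mw),\qquad w(t)=y_t .
\]
The map $z\mapsto M^{-1}\bff(Mz)$ vanishes at zero and is $L_1$-Lipschitz for $|z|\le\pi$. Hence there is $\cC_0\ge1$, independent of $t,\tau,\eps,\pi$, such that $\|w\|_\infty\le\cC_0\eps$ whenever $\cC_0\eps\le\pi$. The process $y=Mw$ is then a trajectory with $u=0$ and $v=\beta w$. It is bounded by $\cC_0\eps/\pi$, its conditional cost is at most $\cC$, and $y(t+\tau)=0$ outside $\Omega'$.

\textbf{Step 2. Iterate.}
Put $\rho_j=\exp(-j^{2\gamma})$ and $\eps_j=\rho_j\rho_{j+1}/\cC_0$. Choose $j_0$ with $2\sum_{j\ge j_0}j^{-2}\le\min\{\tau_0,\tau_1\}$, and let $\rho=\rho_{j_0}$.

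Round $j\ge j_0$ starts from a state of norm at most $\rho_j$ that vanishes outside an event $\Omega_j$, known at that time, with $\Omega_{j_0}=\Omega$. Outside $\Omega_j$ use zero controls. On $\Omega_j$, first apply the hypothesis with $\tau=j^{-2}$ and $\eps=\eps_j$. Then apply Step 1 with $\tau=j^{-2}$ and $\pi=\rho_j$. The new state has norm at most $\rho_{j+1}$ and vanishes outside $\Omega_{j+1}=\Omega_j\cap\Omega'$. By independence of the Brownian increments,
\[
\PP(\Omega_j)=\prod_{j_0\le i<j}\rho_i\le\cC\exp(-cj^{2\gamma+1}).
\]
The conditional cost of round $j$ is at most $\cC\exp(\cC j^{2\gamma})$, so the total expected cost is finite. Almost surely the state is zero after finitely many rounds. The concatenation is therefore a trajectory ending at zero.
\end{proof}

\begin{remark}\label{rem:bet}
The proof applies without change to $dy=(Ay+\mathcal N(t,y))\,dt+v\,dW$ in a Banach space $X\hookrightarrow L^2$, provided that $A$ generates a $C_0$-semigroup on $X$, $\mathcal N(t,0)=0$, and
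\[
\|e^{t'A}(\mathcal N(t,y)-\mathcal N(t,y'))\|_X\le\cC\,t'^{-3/4}\|y-y'\|_X
\]
on the unit ball of $X$. If the states in the hypothesis are bounded only by $N\eps^{-N}$, the estimate for $\PP(\Omega_j)$ shows that $\sup_t\|y(t)\|_X$ has finite moments of all orders.
\end{remark}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:dual}]
Let $\xi$ be $(Z,U)$-reachable. A test process has finite variation, so It\^o's formula for $\langle y_j,p\rangle$ has no covariation term. Replacing $y_j$ in the drift by a nearest point of $Z$ gives
\[
\E\langle y_j(r),p(r)\rangle-\E\langle y_s,p(s)\rangle\le\E\int_s^r\!\!\int_G\bigl(\cH_{Z,U}[p]+\cC_p\dist(y_j,Z)\bigr)dx\,dt,
\]
with $\cC_p$ independent of $j$. Letting $j\to\infty$ proves \eqref{eq:O}. For the converse, let $\eta\to0$ in Proposition \ref{prop:real} and use $S(\eta)\xi\to\xi$ in $L^2(\Omega\times G)$.
\end{proof}

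\begin{proof}[Proof of Theorem \ref{thm:exact}]
Part (i) follows from Theorem \ref{thm:dual}, with balls $Z,U$ containing the values of $y,u$.

For (ii), note that (L) implies \eqref{eq:O} on $[s,s+\tau]$, with $\xi=0$ and the fixed sets $Z_0,U_0$, whenever $\|y_s\|_\infty\le\exp(-\tau^{-\gamma})$. If $\eps\le\exp(-\tau^{-\gamma})$, then $\eps\le\tau$. Proposition \ref{prop:real}, with $\eta$ a small multiple of a fixed power of $\eps$, thus verifies the hypothesis of Lemma \ref{lem:bet}. Let $\rho$ be given by that lemma for $\tau_1=T_2-T_1$. Proposition \ref{prop:real} on $[0,T_1]$ yields a trajectory with $\|y(T_1)\|_\infty\le\rho$, and the lemma brings it to zero.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lift}]
Fix a test process $p$. For almost every $\omega$, testing \eqref{eq:det} with $p(\omega)$ gives
\[
\langle\xi,p(T_1)\rangle-\langle y_0,p(0)\rangle\le\int_0^{T_1}\!\!\int_G\cH_{Z,U}[p]\,dx\,dt .
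\]
The samplewise trajectory no longer appears, and both sides are measurable. Take expectations and apply Theorems \ref{thm:dual} and \ref{thm:exact}.
\end{proof}

\begin{remark}
In the linear theorem of \cite{LW}, the endpoint is preserved exactly, at the same time, and bounded coefficients suffice. Here general targets and state constraints are attained in the limit, and zero is attained exactly after an arbitrarily short additional time. As in \cite{LW}, no constraint is placed on $v$.
\end{remark}

The common diffusivity enters through \eqref{eq:wave}. The following example shows that it cannot be dispensed with.

\begin{example}\label{ex}
Let $G=(0,\pi)$, $y_0=0$, $U=[-1,1]$ and $Q(y)=2(y_1-y_2)(y_1-2y_2)$. Consider
\[
\begin{cases}
dy_1=(\partial_x^2y_1+u)\,dt+v_1\,dW,\\
dy_2=(2\partial_x^2y_2+u)\,dt+v_2\,dW,\\
dy_3=\bigl(\partial_x^2y_3+e^{-t}Q(y)\sin x-e^{-t}\partial_x(Q(y)\cos x)\bigr)dt+v_3\,dW .
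\end{cases}
\]
Write $\|h\|_{-1}^2=\langle(-\partial_x^2)^{-1}h,h\rangle$. The drift of $e^t\langle y_3,\sin\rangle$ is $\int_GQ(y)\,dx$, and that of $\|y_1-y_2\|_{-1}^2$ is $-\int_GQ(y)\,dx+\|v_1-v_2\|_{-1}^2$. With $\mathcal E(\xi)=\|\xi_1-\xi_2\|_{-1}^2+e^T\langle\xi_3,\sin\rangle$, every trajectory therefore satisfies
\[
\E\,\mathcal E(y(T))=\E\int_0^T\|v_1-v_2\|_{-1}^2\,dt .
\]
The deterministic controls $u=\pm\sin x$, $v=0$ lead to states $\xi^\pm$ with
\[
\mathcal E(\xi^\pm)=0,\qquad\xi_1^\pm-\xi_2^\pm=\pm\tfrac12(1-e^{-T})^2\sin x .
\]
Hence $\xi=\xi^{\operatorname{sgn}W(T)}$ is reached samplewise, with uniform bounds.

Suppose that $\xi$ were $(Z,U)$-reachable. Along the approximating sequence, the martingale part of $\langle y_1-y_2,\sin\rangle$ would tend to zero in $L^2(\Omega)$, while its drift would stay uniformly bounded. For every $\delta$, the distance in $L^2(\Omega)$ from $\operatorname{sgn}W(T)$ to the $\cF_{T-\delta}$-measurable variables would then be at most $\cC\delta$. This distance is of order $\delta^{1/4}$, a contradiction. Both the lifting principle and the duality criterion fail for this system.
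\end{example}

\section{Null Controllability with a Localized Drift Control}\label{sec:loc}

\subsection{Formulation of the problem and the controllability result}

Let $G_0\subset G$ be open and nonempty, and take $l=d$ and $B=\mathbf 1_{G_0}\Id$.

\begin{theorem}\label{thm:loc}
Under Assumption \ref{ass}, condition {\rm(L)} holds. Moreover:
\begin{enumerate}[label=(\roman*),font=\upshape]
\item There is $\rho>0$ such that every $y_0\in\cX_0$ with $\|y_0\|_\infty\le\rho$ can be steered to zero at time $T$, almost surely.
\item The same is true for every $y_0\in\cX_0$ if, uniformly in $(\omega,t,x)$,
\[
|F|=o\bigl(|z|\log^{3/2}|z|\bigr),\qquad|J|=o\bigl(|z|\log^{1/2}|z|\bigr)\qquad\text{as }|z|\to\infty .
\]
\end{enumerate}
\end{theorem}

The exponents in (ii) are those of the deterministic theory in \cite{FZ,DFGZ}. Since (L) holds, Corollary \ref{cor:lift} also transfers any other deterministic null controllability result for \eqref{eq:det} whose $L^\infty$ bounds are uniform in $\omega$.

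\subsection{Deterministic estimates}

Write $\mathcal Lp=\partial_tp+\Delta p$.

\begin{lemma}\label{lem:obs}
Let $p$ be a test function on $[s,s+\tau]$, with $\tau\le1$. For $a,b\ge0$, put $h=(|\mathcal Lp|-a|p|-b|\nabla p|)_+$, and let $\|h\|_1$ be its norm in $L^1((s,s+\tau)\times G)$. Then
\begin{equation}\label{eq:L1}
\|p(t)\|_{L^1}\le\cC e^{\cC(a+b^2)\tau}\bigl(\|p(t')\|_{L^1}+\|h\|_1\bigr),\qquad s\le t\le t'\le s+\tau,
\end{equation}
and, with $\Theta=\tau^{-1}+\tau a+a^{2/3}+b^2$,
\begin{equation}\label{eq:obs}
\|p(s)\|_{L^1}\le e^{\cC\Theta}\bigl(\|p\|_{L^1((s,s+\tau)\times G_0)}+\|h\|_1\bigr).
\end{equation}
The constants depend only on $G$, $d$ and, in \eqref{eq:obs}, $G_0$.
\end{lemma}

\begin{proof}
Split the vector $\mathcal Lp$ into three parallel vectors of lengths at most $a|p|$, $b|\nabla p|$ and $h$. This gives
\begin{equation}\label{eq:lin}
\mathcal Lp=\mathsf Ap+\mathsf B\nabla p+f,\qquad|\mathsf A|\le a,\quad|\mathsf B|\le b,\quad|f|\le h,
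\end{equation}
with measurable coefficients. By Duhamel's formula and \eqref{eq:K}, on an interval of length $\ell$ ending at $t'$,
\[
\sup\|p\|_{L^1}+\ell^{-1/2}\int\|\nabla p\|_{L^1}\le\cC\Bigl(\|p(t')\|_{L^1}+\int\|\mathcal Lp\|_{L^1}\Bigr).
\]
When $(a+b^2)\ell$ is small, the terms containing $\mathsf A$ and $\mathsf B$ can be absorbed. Iteration proves \eqref{eq:L1}, for every strong solution of \eqref{eq:lin} with Dirichlet boundary condition.

Let $p^0$ solve \eqref{eq:lin} with $f=0$ and $p^0(s+\tau)=p(s+\tau)$. Estimate \eqref{eq:L1} bounds $p-p^0$ in $C([s,s+\tau];L^1)$ by $e^{\cC\Theta}\|h\|_1$. It therefore suffices to prove \eqref{eq:obs} for $p^0$ with $h=0$. Choose a ball $G_1\Subset G_0$ and put $Q_1=(s+\tau/3,s+2\tau/3)\times G_1$. The observability inequality for parabolic systems with bounded zeroth- and first-order coefficients \cite[Theorem 2.1]{DZZ} states that
\[
\|p^0(s+\tau/3)\|_{L^2}\le e^{\cC\Theta}\|p^0\|_{L^2(Q_1)} .
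\]
Furthermore, $\mathcal L|p^0|^2\ge-(2a+b^2)|p^0|^2$. The mean value inequality for nonnegative subsolutions, with exponent $1/2$ (see \cite[Section 5.2]{SC}), gives
\[
\|p^0\|_{L^\infty(Q_1)}\le\cC\tau^{-(n+2)/2}e^{(2a+b^2)\tau}\|p^0\|_{L^1((s,s+\tau)\times G_0)} .
\]
These two bounds and \eqref{eq:L1} on $[s,s+\tau/3]$ prove \eqref{eq:obs}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:loc}}

\begin{proof}
Let $Z=U$ be the closed ball of radius $R$. Let $a_R$ and $b_R$ be the suprema of $|F|/R$ and $|J|/R$ over all $(\omega,t,x)$ and $|z|=R$. Choosing in \eqref{eq:H} either $z=0$ or $z=R\,\mathcal Lp/|\mathcal Lp|$, we find
\[
\cH_{Z,U}[p]\ge R\bigl(|\mathcal Lp|-a_R|p|-b_R|\nabla p|\bigr)_++R\,\mathbf 1_{G_0}|p| .
\]
By \eqref{eq:obs}, for every sample point,
\[
R\exp\bigl(-\cC(\tau^{-1}+\tau a_R+a_R^{2/3}+b_R^2)\bigr)\|p(s)\|_{L^1}\le\int_s^{s+\tau}\!\!\int_G\cH_{Z,U}[p]\,dx\,dt .
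\]
With $R=1$ this proves (L) for $\gamma=2$. It also gives \eqref{eq:O} on a short interval for small data and $\xi=0$, so Theorem \ref{thm:exact} yields (i).

For (ii), take $\tau=(\log R)^{-1/2}$. The exponent is then $o(\log R)$. For large $R$ we have $\tau<\min\{1,T\}$, and the factor on the left exceeds $\|y_0\|_\infty$. Thus \eqref{eq:O} holds on $[0,\tau]$ with $\xi=0$, and Theorem \ref{thm:exact} applies.
\end{proof}

\section{Viscous Conservation Laws without Drift Control}\label{sec:cl}

\subsection{Formulation of the problem and the controllability result}

Let $d=1$, let $J:\R\to\R^n$ be locally Lipschitz with $J(0)=0$, and let $g$ be as in Assumption \ref{ass}. Consider
\begin{equation}\label{eq:cl}
dy=\bigl(\Delta y+\dv J(y)\bigr)dt+\bigl(g(t,x,y)+v\bigr)dW,\qquad y|_{\partial G}=0 .
\end{equation}

\begin{theorem}\label{thm:cl}
Every $y_0\in\cX_0$ is the initial state of a trajectory of \eqref{eq:cl} with $y(T)=0$ if and only if $z\mapsto J(z)-z\mathsf c$ is unbounded for every $\mathsf c\in\R^n$.
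\end{theorem}

\subsection{Proof of Theorem \ref{thm:cl}}

\begin{proof}
\textbf{Step 1. Necessity.}
Suppose that $J(z)=z\mathsf c+J_0(z)$ with $J_0$ bounded. The mean $m=\E y$ solves
\[
\partial_tm=\Delta m+\mathsf c\cdot\nabla m+\dv\E J_0(y).
\]
The contribution of the last term to $m(T)$ is bounded independently of $y_0$ and $v$. Hence $m(T)\ne0$ when $y_0$ is a large constant.

\textbf{Step 2. A lower bound for the Hamiltonian.}
Assume the condition of the theorem. Let $\mathcal K\subset\R^n$ be the convex set of all averages $\int J\,d\nu$ over finitely supported probability measures $\nu$ with mean zero. If $\mathcal K$ were bounded, the concave and convex envelopes of each component of $J$ would be finite at zero, and hence everywhere. Each component would then lie between two affine functions, necessarily of the same slope, which is excluded.

Thus $\mathcal K$ is unbounded, and it contains a ray $\{\mathsf c_0+M\mathsf e:M\ge0\}$ with $|\mathsf e|=1$; see \cite[Section 8]{Ro}. Given $M,R\ge1$, let $Z$ be a compact interval containing $[-R,R]$ and the supports of measures that produce $\mathsf c_0$ and $\mathsf c_0+M\mathsf e$. Write $\cH=\cH_{Z,\{0\}}$. Averaging the expression in \eqref{eq:H} against these two measures gives
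\[
\cH[p]\ge-\mathsf c_0\cdot\nabla p+M(-\mathsf e\cdot\nabla p)_+ .
\]
Since $\int_G\nabla p\,dx=0$, Poincar\'e's inequality in the direction $\mathsf e$ yields
\begin{equation}\label{eq:coerc}
\int_G\cH[p]\,dx\ge\frac M2\|\mathsf e\cdot\nabla p\|_{L^1}\ge\frac{M}{2\operatorname{diam}G}\|p\|_{L^1}.
\end{equation}

\textbf{Step 3. Verify the criterion.}
As in Section \ref{sec:loc}, $\cH[p]\ge R(|\mathcal Lp|-b_R|\nabla p|)_+$. Suppose that $(1+b_R^2)\tau\le1$. Average \eqref{eq:L1}, with $t=s$ and $a=0$, over $t'\in(s,s+\tau)$ and use \eqref{eq:coerc}. We obtain
\[
\|p(s)\|_{L^1}\le\cC_1\Bigl(\frac1{M\tau}+\frac1R\Bigr)\int_s^{s+\tau}\!\!\int_G\cH[p]\,dx\,dt,
\]
where $\cC_1$ depends only on $G$. The choice $M=R=1$ proves (L). Given $y_0$, choose first $R\ge2\cC_1\|y_0\|_\infty$, then a small $\tau<T$, and then $M=R/\tau$. This gives \eqref{eq:O} on $[0,\tau]$ with $\xi=0$, and Theorem \ref{thm:exact} completes the proof.
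\end{proof}

\section{Navier--Stokes Equations without Drift Control}\label{sec:ns}

The waves of Section \ref{sec:frame} are not divergence free. For a quadratic nonlinearity only their covariance matters, and this can be produced by transverse plane waves.

\subsection{Formulation of the problem and the controllability result}

Let $n=3$. Denote by $L^q_\sigma$ the closure in $L^q(G;\R^3)$ of the smooth, compactly supported, divergence-free fields. Let $\bP$ be the Helmholtz projection and $A=\bP\Delta$ the Stokes operator with no-slip boundary condition. For bounded predictable matrix fields $a_1,a_2$, consider
\begin{equation}\label{eq:ns}
dy=\bigl(Ay-\bP\dv(y\otimes y)+\bP(a_1y)\bigr)dt+\bigl(\bP(a_2y)+v\bigr)dW,\qquad y(0)=y_0 .
\end{equation}

\begin{theorem}\label{thm:ns}
For every $T>0$ and $y_0\in L^\infty_{\cF_0}(\Omega;L^6_\sigma)$, there is $v\in L^2_{\mathbb F}(0,T;L^2_\sigma)$ for which \eqref{eq:ns} has an adapted mild solution with paths in $C([0,T];L^6_\sigma)$ such that
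\[
y(T)=0\quad\text{a.s.},\qquad\E\sup_{0\le t\le T}\|y(t)\|_{L^6}^q<\infty\quad\text{for all }q<\infty .
\]
\end{theorem}

We absorb $\bP(a_2y)$ into $v$ and take $a_2=0$. In this section $S(t)=e^{tA}$, and $\|\cdot\|_*$ is defined with $L^6$ in place of $L^\infty$. The semigroup is analytic on $L^q_\sigma$ for $1<q<\infty$, and for $0<t\le T$,
\begin{equation}\label{eq:stokes}
\begin{gathered}
\|S(t)\bP\dv H\|_{L^6}\le\cC\min\bigl\{t^{-1/2}\|H\|_{L^6},\ t^{-3/4}\|H\|_{L^3}\bigr\},\\
\|S(t)\varphi\|_{W^{2j,q}}\le\cC_{j,q}\,t^{-j}\|\varphi\|_{L^q},\qquad j\ge0,\quad\varphi\in L^q_\sigma .
\end{gathered}
\end{equation}
These estimates follow from \cite{Gi,GM} and elliptic regularity for the Stokes system.

\subsection{Approximate null control at polynomial cost}

\begin{proposition}\label{prop:ns}
For every $M\ge1$ there are $\cC,N,\tau_M>0$ with the following property. If $0<\tau\le\tau_M$, $s\le T-\tau$, and $y_s$ is $\cF_s$-measurable with values in the ball of radius $M$ in $L^6_\sigma$, then \eqref{eq:ns} has a controlled solution on $[s,s+\tau]$ starting from $y_s$ such that, almost surely,
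\[
\|y(s+\tau)\|_{L^6}\le\cC\tau^{1/4},\qquad\sup_t\bigl(\|y(t)\|_{L^6}+\|v(t)\|_{L^\infty}\bigr)\le\cC\tau^{-N}.
\]
\end{proposition}

\begin{proof}
We take $s=0$ to simplify the notation. Constants may depend on $M$.

\textbf{Step 1. Write the required force as a stress.}
The field $m(t)=(1-t/\tau)S(t)y_0$ joins $y_0$ to zero, is bounded in $L^6$, and solves
\[
\partial_tm=Am-\tau^{-1}S(t)y_0 .
\]
Let $\psi(t)$ be the Newtonian potential with $\Delta\psi=\mathbf 1_GS(t)y_0$ in $\R^3$. The right-hand side is divergence free in $\R^3$, and hence so is $\psi$. The symmetric field $\mathcal R=\nabla\psi+(\nabla\psi)^\top$ thus satisfies $\dv\mathcal R=S(t)y_0$ in $G$. The Calder\'on--Zygmund and Morrey inequalities give
\[
\|\mathcal R(t)\|_{C^{1/2}(\R^3)}+t\|\partial_t\mathcal R(t)\|_{C^{1/2}(\R^3)}\le\cC .
\]
Put $\eta=\tau^6$, and let $\mathcal R_\eta$ be a spatial mollification of $\mathcal R$ at scale $\eta$. Choose $\zeta\in C_c^\infty((\eta,\tau)\times G;[0,1])$ equal to one when $2\eta\le t\le\tau-\eta$ and $\dist(x,\partial G)\ge\eta$, with derivatives bounded by powers of $1/\tau$.

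Let $\mathsf e_1,\mathsf e_2,\mathsf e_3$ be the coordinate vectors, and let $\mathsf e_4,\dots,\mathsf e_9$ be the vectors $(\mathsf e_i\pm\mathsf e_j)/\sqrt2$ with $i<j\le3$. Then $\sum_i\mathsf e_i\otimes\mathsf e_i=3\Id$, and there are linear forms $\ell_i$ such that $X=\sum_i\ell_i(X)\,\mathsf e_i\otimes\mathsf e_i$ for all symmetric $X$. Fix $\Lambda$, depending only on $M$ and $G$, with $\Lambda+\ell_i(\mathcal R_\eta)\ge1$. Set
\[
c_i=\zeta\Bigl(\frac{2(\Lambda+\ell_i(\mathcal R_\eta))}\tau\Bigr)^{1/2},\qquad
\mathcal T=\frac12\sum_ic_i^2\,\mathsf e_i\otimes\mathsf e_i=\frac{\zeta^2}\tau(\mathcal R_\eta+3\Lambda\Id).
\]
We have $\bP\dv(\mathcal R+3\Lambda\Id)=S(t)y_0$. Apply the first bound in \eqref{eq:stokes} to the errors due to the mollification, the boundary layer and the two time layers. This gives
\begin{equation}\label{eq:stress}
\|\tau^{-1}S(\cdot)y_0-\bP\dv\mathcal T\|_*\le\cC\tau^{-1}\bigl(\tau^{1/2}\eta^{1/6}+\eta^{1/2}\bigr)\le\cC\tau^{1/2}.
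\end{equation}

\textbf{Step 2. Produce the stress by waves.}
Choose $\mathsf k_i\perp\mathsf e_i$ with $|\mathsf k_i|=i$. Put $\mathsf b_i=|\mathsf k_i|^{-2}\mathsf e_i\times\mathsf k_i$, so that $\mathsf k_i\times\mathsf b_i=\mathsf e_i$, and let
\[
\theta_i=k\bigl(\mathsf k_i\cdot x+\sqrt2\,|\mathsf k_i|W(t)\bigr).
\]
Define
\[
\Phi=k^{-1}\sum_i\operatorname{curl}(c_i\mathsf b_i\sin\theta_i)=\sum_i\bigl(c_i\mathsf e_i\cos\theta_i+k^{-1}\nabla c_i\times\mathsf b_i\sin\theta_i\bigr).
\]
This field is smooth in $x$, divergence free and compactly supported, and it vanishes at $t=0,\tau$.

Call a field \emph{oscillatory} if it is a sum of a bounded number of terms
\[
\varphi(t,x)\cos(k\mathsf k\cdot x+\vartheta(t)),\qquad|\mathsf k|\ge1,\quad\varphi(t)\in C_c^\infty(G),\quad\|\varphi(t)\|_{C^2}\le\cC k\tau^{-N}.
\]
For such a field $h$, Lemma \ref{lem:osc}(iii), duality, and \eqref{eq:stokes} with $q=6/5$ give
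\[
\|S(t)\bP h(t')\|_{L^6}\le\cC k\tau^{-N}\min\{1,k^{-2}t^{-1}\},\qquad\|\bP h\|_*\le\cC\tau^{-N}k^{-1/2}.
\]
The It\^o drift of $\sin\theta_i$ is $\Delta\sin\theta_i$, and likewise for the cosine. Hence
\[
d\Phi=(A\Phi+E)\,dt+v\,dW,
\]
where $E$ is oscillatory, both $E$ and $v$ are compactly supported and divergence free, and $|v|\le\cC k\tau^{-N}$.

For $i\ne j$ we have $|\mathsf k_i\pm\mathsf k_j|\ge1$. On the support of $\zeta$, the derivatives of $m$ are bounded by powers of $1/\tau$, by \eqref{eq:stokes}. It follows that
\[
\dv\bigl(\Phi\otimes\Phi+m\otimes\Phi+\Phi\otimes m-\mathcal T\bigr)
\]
is the sum of an oscillatory field and a field bounded by $\cC\tau^{-N}k^{-2}$. Take for $k$ a fixed negative power of $\tau$, so large that $\tau^{-N}k^{-1/2}\le\tau$. Then also $|\Phi|\le\cC\tau^{-1/2}$.

\textbf{Step 3. Solve for the remainder.}
With this control, $y=m+\Phi+\varrho$ solves \eqref{eq:ns} if $\varrho(0)=0$ and
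\[
\partial_t\varrho=A\varrho-\bP\dv\bigl((m+\Phi)\otimes\varrho+\varrho\otimes(m+\Phi)+\varrho\otimes\varrho\bigr)+\bP(a_1\varrho)+\mathfrak d,
\]
where
\[
\mathfrak d=\tau^{-1}S(t)y_0-\bP\dv\bigl((m+\Phi)\otimes(m+\Phi)\bigr)+\bP\bigl(a_1(m+\Phi)\bigr)-E .
\]
The term $m\otimes m$ is bounded in $L^3$ and contributes at most $\cC\tau^{1/4}$ to $\|\mathfrak d\|_*$. The term containing $a_1$ contributes at most $\cC\tau^{1/2}$. By \eqref{eq:stress} and Step 2, $\|\mathfrak d\|_*\le\cC\tau^{1/4}$.

Picard iteration gives an adapted local solution, which continues as long as its $L^6$ norm stays bounded. While $\|\varrho\|_{L^6}\le1$, \eqref{eq:stokes} yields
\[
\|\varrho(t)\|_{L^6}\le\cC\tau^{1/4}+\cC\int_0^t\bigl(\tau^{-1/2}(t-t')^{-1/2}+(t-t')^{-3/4}\bigr)\|\varrho(t')\|_{L^6}\,dt' .
\]
After rescaling $[0,\tau]$ to $[0,1]$, the kernel is at most $\cC(t-t')^{-3/4}$, uniformly in $\tau\le1$. The singular Gronwall inequality gives $\|\varrho(t)\|_{L^6}\le\cC\tau^{1/4}$. For $\tau_M$ small, the solution therefore exists on $[0,\tau]$. Since $y(\tau)=\varrho(\tau)$, the proposition follows.
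\end{proof}

\subsection{Proof of Theorem \ref{thm:ns}}

\begin{proof}
By \eqref{eq:stokes}, Remark \ref{rem:bet} applies with $X=L^6_\sigma$. Use Proposition \ref{prop:ns} with $M=1$ on an interval whose length is a small multiple of $\eps^4$. This verifies the hypothesis of Lemma \ref{lem:bet} with $\gamma=1$ and with states bounded by $N\eps^{-N}$. Hence there is $\rho>0$ such that states of norm at most $\rho$ can be steered to zero within time $T/2$, with a square-integrable control and with all moments of $\sup_t\|y(t)\|_{L^6}$ finite.

Now take $M\ge1$ bounding $\|y_0\|_{L^6}$, and apply Proposition \ref{prop:ns} with $\tau\le T/2$ so small that $\cC\tau^{1/4}\le\rho$. Concatenating the two controls and extending the state by zero proves the theorem.
\end{proof}

\end{document}
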